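# Recursive Momentum Successive Convex Approximation Can Cycle Forever: A Sharp Step-Size Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the long-run behavior of CoSTA, the recursive momentum successive convex approximation (SCA) algorithm of Idrees, Arora, and Rajawat. Its complexity bound concerns the best iterate, and we show that it cannot be improved to a convergence guarantee for the sequence of iterates. For each of its two step-size rules and any $\omega>0$, we construct two problems that satisfy all its assumptions and have compact feasible sets, Lipschitz gradients, and bounded additive noise. With probability at least $1-\omega$, the objective oscillates forever and the iterates have uncountably many limit points that are not KKT points. One problem has a linear loss on $\mathbb R^9$. On the other, posed in $\mathbb R^8$, the algorithm reduces to STORM, and with non-adaptive steps its KKT residual does not even tend to zero in probability. For regularly decaying deterministic steps $\eta_t$, under the usual conditions on the other parameters, convergence on every compact problem holds if and only if $\sum_t\eta_t^3<\infty$. Among these schedules, convergence is compatible with an oracle complexity of $\mathcal O(\epsilon^{-3/2}\log^{p}(1/\epsilon))$ exactly when $p>1/2$.

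## I. Introduction

### A. Background

This work concerns the problem

$$
\min_{\mathbf x\in\mathbb R^n}\ F(\mathbf x):=U(\mathbf x)+u(\mathbf x)\quad\text{s.t.}\quad \mathbf h(\mathbf x)\le0,\quad \mathbf g(\mathbf x)\le0, \tag{$\mathcal P$}
$$

where $U(\mathbf x)=\mathbb E[f(\mathbf x,\boldsymbol\xi)]$. The functions $u$ and $h_i$ are convex, while $f$ and $g_j$ need not be.

The CoSTA algorithm [1] solves $(\mathcal P)$ by combining SCA with the STORM gradient tracker [2]. With step sizes of order $t^{-1/3}$, one of its first $\tilde{\mathcal O}(\epsilon^{-3/2})$ subproblem solutions is an $\epsilon$-Karush-Kuhn-Tucker (KKT) point. The exponent agrees with the unconstrained stochastic first-order (SFO) lower bound in [3]. It is remarked in [1] that such bounds also yield asymptotic convergence of the quantities involved. That is true for the average and the best residual. We ask whether it is true for the current iterate, which is the output suggested for practical use in [2].

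Earlier methods do have this property. The CSSCA algorithm [4] comes without a rate, but its limit points that satisfy a Slater condition are almost surely stationary. For stochastic gradient descent (SGD), a Lipschitz gradient is enough smoothness for such a conclusion [5]. Both results use square-summable steps. The differential equation method permits larger steps, but needs a Sard-type condition on the stationary values [6]; see [7] for the use of such a condition with constraints. No such condition is assumed in [1] or [2]. Sharp summability thresholds were recently obtained for stochastic approximation [8] and for classical momentum methods [9]. They are governed by the number of finite moments of the noise, whereas our noise is bounded.

Two earlier constructions are close in spirit to ours. In [10], noise raises the objective along the iterates of SGD, on instances whose dimension grows with a fixed horizon. In [11], a fractal critical set makes the values of the deterministic subgradient method oscillate on a non-smooth function. We also borrow Whitney's function that is not constant on an arc of critical points [12], Assouad's snowflake embedding [13], and the principle that a ratchet can extract work from correlated noise [14]. To our knowledge, non-stationary limit points have not previously been exhibited for CoSTA or STORM.

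### B. Contributions

- *Non-convergence:* with either step-size rule of [1], CoSTA can fail to converge on a fixed compact problem, even when the loss is linear (Theorem 1).
- *Sharp threshold:* for the regular schedules and parameter ranges of Sec. III, almost sure convergence to the KKT set of every compact problem is equivalent to $\sum_t\eta_t^3<\infty$ (Theorems 1 and 2).
- *Cost of convergence:* on compact problems, the non-adaptive rule has SFO complexity $\mathcal O(\epsilon^{-3/2})$. Every regular schedule that comes within a factor $\sqrt{\log(1/\epsilon)}$ of this fails to converge on some problem, and the power $1/2$ is exact (Corollary 2).

**Table I.** Guarantees for stochastic SCA on compact sets.

| Reference | Step sizes | SFO complexity | Limit points |
|---|---|---|---|
| CSSCA [4] | square-summable | none given | stationary, under Slater's condition |
| CoSTA [1] | order $t^{-1/3}$ | $\tilde{\mathcal O}(\epsilon^{-3/2})$ | not analyzed |
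| This work | order $t^{-1/3}$, non-adaptive | $\mathcal O(\epsilon^{-3/2})$ | can be non-KKT |
| This work | order $(t\log^{2p}t)^{-1/3}$, $p>1/2$ | $\mathcal O(\epsilon^{-3/2}\log^{p}(1/\epsilon))$ | almost surely KKT |

### C. Notation and Organization

Vectors are written in bold. The letter $C$ denotes a positive constant that may change between occurrences, and $a\asymp b$ means $a/C\le b\le Ca$. We use the step function $S(x)=3x^2-2x^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Its derivative is $6$-Lipschitz and satisfies $0\le S'(x)\le6\,\mathrm{dist}(x,\mathbb Z)$. We fix a smooth cutoff $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

Sec. II explains the mechanism informally. Sec. III states the algorithm and assumptions, Sec. IV contains the results, and Sec. V concludes. The lemmas are proved in the appendices.

## II. Motivating Example

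Suppose that the gradient noise is additive. When the step size is $\eta$, the tracking error of STORM has size about $\eta$ and keeps its direction for about $\eta^{-2}$ iterations. During that time it moves the iterate a distance of order one. It can therefore turn a crank of unit radius against a resistance of order $\eta$. If small pawls prevent the crank from turning back, the objective rises by about $\eta^3$ per iteration.

We let the crank drag a second group of coordinates up an arc of critical points. At the top, these coordinates are released. They fall back along a segment on which the gradient is of order one, and the process repeats with a finer mechanism. A last coordinate acts as a clock that switches the mechanisms on and off. Infinitely many rounds can be completed when $\sum_t\eta_t^3=\infty$. The falls occupy a vanishing fraction of the iterations, so the averaged bounds of [1] do not detect them.

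## III. Algorithm and Assumptions

### A. Algorithm

Let $\mathcal X$ be the feasible set. CoSTA starts from $\mathbf x_1\in\mathcal X$ and $\mathbf z_2=\nabla f(\mathbf x_1,\boldsymbol\xi_1)$, and uses the updates

$$
\begin{aligned}
\mathbf z_{t+1}&=\nabla f(\mathbf x_t,\boldsymbol\xi_t)+(1-\beta_t)\big(\mathbf z_t-\nabla f(\mathbf x_{t-1},\boldsymbol\xi_t)\big),\qquad t\ge2,\\
\hat{\mathbf x}_t&=\arg\min\{\tilde f_t(\mathbf x)+u(\mathbf x):\ \mathbf h(\mathbf x)\le0,\ \tilde{\mathbf g}(\mathbf x,\mathbf x_t)\le0\},\\
\mathbf x_{t+1}&=\mathbf x_t+\eta_t(\hat{\mathbf x}_t-\mathbf x_t),\qquad \beta_{t+1}=c\eta_t^2 .
\end{aligned}\tag{1}
$$

Here $\tilde f_t$ and $\tilde{\mathbf g}$ are convex surrogates. The adaptive and non-adaptive rules of [1] are

$$
\eta_t=\frac{\bar k}{\big(w+\sum_{i\le t}\|\nabla f(\mathbf x_i,\boldsymbol\xi_i)\|^2\big)^{1/3}}\qquad\text{and}\qquad\eta_t=\frac{\bar k}{(w+t)^{1/3}}, \tag{2}
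$$

with $\bar k\le w^{1/3}$ and $c\bar k^2\le w^{2/3}/4$.

A positive deterministic sequence $(a_t)$ is *regular* if it is non-increasing, $a_t=\mathcal O(t^{-q_1})$ for some $q_1>0$, and $t^{q_2}a_t$ is eventually non-decreasing for some $q_2<1/2$. A *regular schedule* is a regular sequence $(\eta_t)$ with $\eta_1\le1$ and $c\eta_1^2\le1/4$. The non-adaptive rule is an example.

### B. Assumptions

We use the assumptions of [1], specialized to compact feasible sets.

**A1.** The set $\mathcal X$ is compact, $u$ is real-valued and convex, and $F$ varies by at most $B$ over $\mathcal X$.

**A2.** The functions $f(\cdot,\boldsymbol\xi)$, $g_j$, and $h_i$ are $L$-smooth and $G$-Lipschitz. The samples are i.i.d., and the stochastic gradient has variance at most $\sigma^2$.

**A3** (parameterized Mangasarian-Fromovitz condition). At each $\mathbf x\in\mathcal X$, some unit vector has inner product at most $-\rho$ with the gradient of every constraint whose value is at least $-\chi$. Moreover, $\chi\ge\rho(G+\rho/2)/L$.

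**A4.** The surrogate $\tilde f_t$ is $\mu$-strongly convex and $L$-smooth, with $\nabla\tilde f_t(\mathbf x_t)=\mathbf z_{t+1}$. The sum $\tilde f_t+u$ varies by at most $B_U$ over $\mathcal X$.

**A5.** Each $\tilde g_j(\cdot,\mathbf y)$ is a convex, $L$-smooth upper bound on $g_j$ that is $G$-Lipschitz on $\mathcal X$. It matches the value and gradient of $g_j$ at $\mathbf y$.

Fix positive constants with $L\ge\mu>3/4$, $c>8L^2$, and $\rho\le G/4$. Take $B$ and $B_U$ sufficiently large in terms of $L,G,\mu,\chi$. Let $\mathcal C$ be the class of problems of any dimension, together with their surrogates and initial points, that satisfy A1–A5. Our examples use the standard quadratic surrogates

$$
\begin{aligned}
\tilde f_t(\mathbf x)&=\langle\mathbf z_{t+1},\mathbf x-\mathbf x_t\rangle+\tfrac\mu2\|\mathbf x-\mathbf x_t\|^2,\\
\tilde g(\mathbf x,\mathbf y)&=g(\mathbf y)+\langle\nabla g(\mathbf y),\mathbf x-\mathbf y\rangle+\tfrac{L_g}2\|\mathbf x-\mathbf y\|^2,
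\end{aligned}\tag{3}
$$

where $L_g\le L$ is a smoothness constant of $g$.

### C. Approximate Optimality

For multipliers $\boldsymbol\lambda,\boldsymbol\nu\ge0$ and $\mathbf v\in\partial u(\mathbf x)$, put

$$
\boldsymbol\pi=\nabla U(\mathbf x)+\mathbf v+\textstyle\sum_j\lambda_j\nabla g_j(\mathbf x)+\sum_i\nu_i\nabla h_i(\mathbf x).
$$

Following [1], a random feasible point is *$\epsilon$-KKT* if these can be chosen so that $\mathbb E\|\boldsymbol\pi\|\le\sqrt\epsilon$, $\mathbb E[\boldsymbol\lambda^{\mathsf T}\mathbf g]\ge-\epsilon$, and $\mathbb E[\boldsymbol\nu^{\mathsf T}\mathbf h]\ge-\epsilon$. Such a point has $\mathbb E\mathcal R\le3\sqrt\epsilon$, where

$$
\mathcal R(\mathbf x):=\inf_{\boldsymbol\lambda,\boldsymbol\nu,\mathbf v}\Big\{\|\boldsymbol\pi\|+\sqrt{-\boldsymbol\lambda^{\mathsf T}\mathbf g(\mathbf x)-\boldsymbol\nu^{\mathsf T}\mathbf h(\mathbf x)}\Big\}.
$$

The *SFO complexity* of a schedule is the least $T$ such that, for every member of $\mathcal C$, some $\hat{\mathbf x}_t$ with $t\le T$ is $\epsilon$-KKT.

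## IV. Convergence Analysis

Lemmas 1–3 supply the driving force, the critical arc, and the clock. Lemma 4 assembles them, and Theorem 1 applies the result to CoSTA. Lemma 5 and Theorem 2 give the converse. Lemma 6 then lets us express the threshold in terms of complexity. We write $\boldsymbol\varepsilon_t=\mathbf z_{t+1}-\nabla U(\mathbf x_t)$ and $\boldsymbol\delta_t=\hat{\mathbf x}_t-\mathbf x_t$.

In Lemmas 1–4, $(a_t)$ is regular with $\sum_ta_t^3=\infty$, and $K\ge1$. The samples $\boldsymbol\xi_t$ are uniform on $\{\pm1\}^2$, and

$$
\mathbf e_1=\boldsymbol\xi_1,\qquad\mathbf e_t=(1-\beta_t)\mathbf e_{t-1}+\beta_t\boldsymbol\xi_t,\qquad a_t^2/K\le\beta_t\le\min\{Ka_t^2,1/4\}, \tag{4}
$$

where $\beta_t$ is any function of $\boldsymbol\xi_1,\dots,\boldsymbol\xi_{t-1}$ within these bounds.

Starting from a sufficiently large $t_1$, define

$$
b_k=a_{t_k},\qquad t_{k+1}=t_k+16\lceil12K/b_k^2\rceil .
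$$

The $k$-th *window* $[t_k,t_{k+1})$ consists of 16 equal blocks. Let $\mathbf u_l=(\cos\frac{l\pi}4,\sin\frac{l\pi}4)$. Given $D>0$, we call the window a *stroke* if $\|\mathbf e_t+Db_k\mathbf u_l\|\le Db_k/4$ throughout block $2l$, for each $l=1,\dots,8$.

**Lemma 1.** We have $\sum_kb_k=\infty$, $b_k=\mathcal O(k^{-q_1})$, and $1\le b_k/b_{k+1}\le1+\mathcal O(1/k)$. For every sufficiently large $D$ and every $\omega>0$, there are $p_0>0$ and $k_0$, not depending on the choice of $(\beta_t)$, such that with probability at least $1-\omega$ the following hold for all $k\ge k_0$:

1. $\|\mathbf e_t\|\le b_k^{3/4}$ for all $t\ge t_k$;
2. at least $p_0k$ of the first $k$ windows are strokes.

Thus the tracking error is small, but it regularly gives a sustained push in each direction. The proof, in Appendix A, uses a change of measure.

**Lemma 2.** There are a curve $\boldsymbol\Gamma:[-1,2]\to\mathbb R\times\mathbb R^4$ and a function $W:\mathbb R^5\to\mathbb R$ with Lipschitz gradient such that $\boldsymbol\Gamma(0)=\mathbf 0$, $\boldsymbol\Gamma(1)=(1,\mathbf 0)$, and, for $s,s'\in[-1,2]$,

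$$
\begin{gathered}
\|\boldsymbol\Gamma(s)-\boldsymbol\Gamma(s')\|^2\asymp|s-s'|,\qquad\nabla W(\boldsymbol\Gamma(s))=\mathbf 0,\\
W(s,\mathbf 0)=S(s),\qquad\nabla W(s,\mathbf 0)=(S'(s),\mathbf 0).
\end{gathered}
$$

The points $\mathbf 0$ and $(1,\mathbf 0)$ are therefore joined both by an arc of critical points and by a gradient trajectory. The proof is in Appendix B.

For the clock, let $\ell_j=2^{-j}\ell_0$ with $0<\ell_0\le1/4$. Given $T_1\ge2$ and $T_{j+1}\ge2T_j$, set

$$
V(\tau)=\int_0^\tau\max\Big\{(2+x)^{-2},\ \sup_{j\ge1}\ell_je^{-|x-T_j|}\Big\}dx .
$$

Then $v^\star:=V(\infty)\le1$. Let $\tau(v)$ be the inverse of $V$, and let $\psi(v)=V'(\tau(v))$. For steps $\gamma_t$, we call $\Lambda_t=\sum_{i<t}\gamma_i$ the *elapsed time*.

**Lemma 3.** The function $\psi$ is $1$-Lipschitz and tends to $0$ at $v^\star$. Suppose that $v_1=0$ and

$$
v_{t+1}=v_t+\gamma_t\psi(v_t)(1+\iota_t),\qquad0<\gamma_t\le\min\{Ka_t,1/8\},
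$$

where $|\iota_t|\le2^{-j}/8$ if $\tau(v_t)\in[T_j,T_j+1]$, and $\iota_t=0$ otherwise. Then $\tau_t:=\tau(v_t)$ is well defined and $\gamma_t/2\le\tau_{t+1}-\tau_t\le2\gamma_t$. Moreover, $|\tau_t-\Lambda_t|$ is bounded by a constant depending only on $(a_t)$ and $K$.

A bounded coordinate can thus measure unbounded time with bounded error. The proof is in Appendix C. The next lemma is the main construction.

**Lemma 4.** There are absolute constants $C_0,\gamma_0,\alpha_0>0$ with the following property. Given $(a_t)$, $K$, and $\omega>0$, there are a function $\varphi:\mathbb R^8\to\mathbb R$, a point $\mathbf x_1$, numbers $\Lambda^{(j)}\to\infty$, and $\epsilon_1>0$ as follows. The function $\varphi$ vanishes for $\|\mathbf x\|\ge C_0$, and $C_0$ bounds $|\varphi|$, $\|\nabla\varphi\|$, and the Lipschitz constant of $\nabla\varphi$. Consider any process obeying (4) and

$$
\begin{gathered}
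\mathbf x_{t+1}=\mathbf x_t-\gamma_t\big(\nabla\varphi(\mathbf x_t)+\alpha_t(\mathbf e_t,\mathbf 0)\big),\\
a_t/K\le\gamma_t\le\min\{Ka_t,\gamma_0\},\qquad1/K\le\alpha_t\le\alpha_0 .
\end{gathered}\tag{5}
$$

With probability at least $1-\omega$:

1. $\|\mathbf x_t\|\le C_0$ for all $t$, and $\mathbf e_t\to\mathbf 0$;
2. for each $s\in[0,1]$, there is a limit point $\mathbf x^s$ with $\varphi(\mathbf x^s)=\varphi(\mathbf x^0)+S(s)$ and $\|\nabla\varphi(\mathbf x^s)\|=S'(s)$;
3. for each $j$, the first $t$ with $\Lambda_t\ge\Lambda^{(j)}$ has $\|\nabla\varphi(\mathbf x_t)\|\ge\epsilon_1$ and $\alpha_t\|\mathbf e_t\|\le\epsilon_1/2$.

The proof is in Appendix D. The freedom in $\gamma_t$ and $\alpha_t$ will absorb both the adaptive steps and the dual variables.

**Theorem 1.** Let the steps follow either rule in (2), or any regular schedule with $\sum_t\eta_t^3=\infty$. For every $\omega\in(0,1)$, the class $\mathcal C$ contains the following problems, with $u=0$, surrogates (3), and bounded additive gradient noise:

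(a) a problem in $\mathbb R^8$ whose feasible set is a ball;

(b) a problem in $\mathbb R^9$ with linear $f(\cdot,\boldsymbol\xi)$, a ball constraint, and one non-convex constraint.

For each problem, with probability at least $1-\omega$, the sequence $F(\mathbf x_t)$ does not converge and $(\mathbf x_t)$ has uncountably many non-KKT limit points. In (a), the constraint is never active on this event, so (1) is the STORM recursion with steps $\eta_t/\mu$.

If the steps follow a regular schedule, then in (a) there are also $\epsilon_0>0$ and infinitely many deterministic times $t$ at which $\mathcal R(\mathbf x_t)\ge\epsilon_0$ and $\mathcal R(\hat{\mathbf x}_t)\ge\epsilon_0$ on the same event.

*Proof:* Both problems use

$$
h(\mathbf x)=\tfrac G2\Big(\sqrt{R_0^2+\|\mathbf x\|^2}-2R_0\Big), \tag{6}
$$

with $R_0$ large in terms of $L,G,\mu,\chi$. This function is convex, $G$-Lipschitz, and $L$-smooth. Where $h\ge-\chi$, we have $\|\mathbf x\|\ge R_0$ and $\|\nabla h\|\ge\sqrt5G/6$.

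We choose a small $\kappa\in(0,1]$ and then a small $\sigma_0>0$. The constants in Lemma 4 are absolute, so these choices can precede those of $K$ and $\varphi$. In both problems the noise is additive, and (1) gives $\boldsymbol\varepsilon_t=\sigma_0(\mathbf e_t,\mathbf 0)$. Hence $\|\mathbf z_{t+1}\|\le G$, and A1 and A4 hold.

*Problem (a).* Take

$$
f(\mathbf x,\boldsymbol\xi)=\kappa\varphi(\mathbf x)+\sigma_0\langle(\boldsymbol\xi,\mathbf 0),\mathbf x\rangle .
$$

Then A2 and A3 hold. With the constraint ignored, (1) is (5) with $\gamma_t=\kappa\eta_t/\mu$ and $\alpha_t=\sigma_0/\kappa$. For a regular schedule, apply Lemma 4 with $a_t=\eta_t$.

For the adaptive rule, take $a_t=t^{-1/3}$ and note that $\eta_t\ge\bar k(w+tG^2)^{-1/3}$. By the symmetry of $\boldsymbol\xi_t$, the event $\|\nabla f(\mathbf x_t,\boldsymbol\xi_t)\|\ge\sigma_0$ has conditional probability at least $1/2$. Azuma's inequality therefore gives a constant $K_1$, independent of $\varphi$, such that $\eta_t\le K_1a_t$ for all $t$ with probability at least $1-\omega/2$. The same estimate applies to the process whose steps are truncated at $K_1a_t$. Apply Lemma 4 to that process with failure probability $\omega/2$, and intersect with the event that no truncation occurs.

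On the resulting event, $\|\hat{\mathbf x}_t\|\le C_0+G/\mu\le R_0$, so the constraint is inactive. Part 2 of Lemma 4 gives the claims about $F$ and the limit points.

For a regular schedule, the times in part 3 are deterministic. If $\kappa C_0\le\mu/2$, then at these times

$$
\|\nabla U(\hat{\mathbf x}_t)\|\ge\|\nabla U(\mathbf x_t)\|-\tfrac12\|\mathbf z_{t+1}\|\ge\kappa\epsilon_1/4 .
$$

At both $\mathbf x_t$ and $\hat{\mathbf x}_t$ we have $h\le-GR_0/4$, and so

$$
\mathcal R\ge\inf_{\nu\ge0}\Big\{(\|\nabla U\|-G\nu)_++\sqrt{\nu GR_0/4}\Big\}. \tag{7}
$$

The right side is bounded away from zero.

*Problem (b).* For $(\mathbf x,y)\in\mathbb R^8\times\mathbb R$, take

$$
f=\tfrac G2y+\sigma_0\langle(\boldsymbol\xi,\mathbf 0),\mathbf x\rangle,\qquad g=\tfrac G2\big(\kappa\varphi(\mathbf x)-y\big),
$$

with (6) applied to $(\mathbf x,y)$. Start from $y_1=\kappa\varphi(\mathbf x_1)$. Set $L_g=\min\{L,G/(16R_0)\}$. For small $\kappa$, the function $g$ is $L_g$-smooth, and A2 and A5 hold.

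To check A3, use the normalized negative gradient when only one constraint is at least $-\chi$. When both are, $|y|\le C_0+2\chi/G$ while $\|(\mathbf x,y)\|\ge R_0$. For large $R_0$, we then have $\nabla\varphi(\mathbf x)=\mathbf 0$, and the direction $(-\mathbf x/\|\mathbf x\|,1)/\sqrt2$ decreases both constraints at rate at least $G/4$.

The norm of $\nabla f$ is constant, so the adaptive rule is itself a regular schedule here. Let $\varrho_t=y_t-\kappa\varphi(\mathbf x_t)\ge0$ and $\mathbf d_t=\kappa\nabla\varphi(\mathbf x_t)$. With $h$ ignored, the subproblem Lagrangian with multiplier $\lambda$ is minimized at

$$
\boldsymbol\delta=(\boldsymbol\delta_x,\delta_y)=-\frac{\big(\sigma_0(\mathbf e_t,\mathbf 0)+\frac G2\lambda\mathbf d_t,\ \frac G2(1-\lambda)\big)}{\mu+\lambda L_g}.
$$

This point solves the subproblem if $\lambda\ge0$ and

$$
\delta_y-\langle\mathbf d_t,\boldsymbol\delta_x\rangle=-\varrho_t+\tfrac{L_g}G\|\boldsymbol\delta\|^2. \tag{8}
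$$

When $\varrho_t$, $\mathbf d_t$, and $\sigma_0\mathbf e_t$ vanish, $\lambda=1$ is a simple root of (8). By the implicit function theorem, if all three have size at most a small constant $\upsilon$, there is a root $\lambda_t\in[1/2,2]$ with

$$
\|\boldsymbol\delta_t\|\le C(\varrho_t+\|\mathbf d_t\|+\sigma_0\|\mathbf e_t\|).
$$

After decreasing $\upsilon$ if necessary, smoothness and (8) give

$$
\varrho_{t+1}\le(1-\eta_t)\varrho_t+\tfrac{2L_g}G\eta_t\|\boldsymbol\delta_t\|^2\le(1-\tfrac{\eta_t}2)\varrho_t+C\eta_t(\kappa^2+\sigma_0^2).
$$

For $\sigma_0\le\kappa$ and small $\kappa$, induction yields $\varrho_t\le C\kappa^2\le\upsilon$. Thus $\mathbf x_t$ obeys (5) with

$$
\gamma_t=\frac{\eta_t\lambda_tG\kappa}{2(\mu+\lambda_tL_g)},\qquad\alpha_t=\frac{2\sigma_0}{\lambda_tG\kappa}.
$$

On the event of Lemma 4, $h$ is again inactive. The term $\kappa\varphi(\mathbf x_t)$ oscillates by at least $\kappa$ while $\varrho_t\le C\kappa^2$, so $F=Gy_t/2$ does not converge. Finally, a KKT point with $h<0$ must satisfy $(\lambda\kappa\nabla\varphi,1-\lambda)=\mathbf 0$. This fails at the limit points lying over $\mathbf x^s$ for $0<s<1$. ∎

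For the converse, we use the following facts from [1, Lemmas 3–5 and the proof of Theorem 2]. Under A1–A5, the points $\mathbf x_t$ and $\hat{\mathbf x}_t$ are feasible. Each subproblem has multipliers with $\|\hat{\boldsymbol\lambda}_t\|_1+\|\hat{\boldsymbol\nu}_t\|_1\le2B_UL/\rho^2$. At $\hat{\mathbf x}_t$, these satisfy

$$
\|\boldsymbol\pi_t\|\le C\|\boldsymbol\delta_t\|+\|\boldsymbol\varepsilon_t\|,\qquad-\hat{\boldsymbol\lambda}_t^{\mathsf T}\mathbf g(\hat{\mathbf x}_t)\le C\|\boldsymbol\delta_t\|^2,\qquad\hat{\boldsymbol\nu}_t^{\mathsf T}\mathbf h(\hat{\mathbf x}_t)=0. \tag{9}
$$

**Lemma 5.** For a regular schedule, let $\Phi_t=F(\mathbf x_t)-\min_{\mathcal X}F+\|\boldsymbol\varepsilon_t\|^2/(16L^2\eta_{t-1})$. Uniformly over $\mathcal C$, we have $\sup_{t\ge2}\mathbb E\Phi_t<\infty$ and, for all large $t$,

$$
\mathbb E[\Phi_{t+1}\mid\boldsymbol\xi_1,\dots,\boldsymbol\xi_t]\le\Phi_t-\frac{\eta_t}C\big(\|\boldsymbol\delta_t\|^2+\|\boldsymbol\varepsilon_t\|^2\big)+C\eta_t^3. \tag{10}
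$$

Inequality (10) is a conditional form of the Lyapunov argument in [1], [2]. The proof is in Appendix E.

**Theorem 2.** Let $(\eta_t)$ be a regular schedule with $\sum_t\eta_t^3<\infty$. For every member of $\mathcal C$, almost surely $F(\mathbf x_t)$ converges and every limit point of $(\mathbf x_t)$ is a KKT point. Moreover, $\mathcal R(\hat{\mathbf x}_t)\to0$ almost surely and in mean.

*Proof:* Apply the supermartingale convergence theorem to $\Phi_t+C\sum_{i\ge t}\eta_i^3$, and sum the expectations in (10). Almost surely, $\Phi_t$ is bounded and

$$
\textstyle\sum_t\eta_t(\|\boldsymbol\delta_t\|^2+\|\boldsymbol\varepsilon_t\|^2)<\infty .
$$

Boundedness of $\Phi_t$ gives $\boldsymbol\varepsilon_t\to\mathbf 0$. By (18) in Appendix E, the increases of $F(\mathbf x_t)$ are summable, so $F(\mathbf x_t)$ converges.

Let $\mathbf x_t\to\bar{\mathbf x}$ along a subsequence. From each such $t$, take a run of iterations whose steps sum to a number in $[1,2]$. Over these runs, $\sum_i\eta_i\|\boldsymbol\delta_i\|^2\to0$. Hence $\min_i\|\boldsymbol\delta_i\|\to0$, and the distance traveled tends to zero by the Cauchy-Schwarz inequality. We obtain times along which $\hat{\mathbf x}_i\to\bar{\mathbf x}$ and $\boldsymbol\delta_i\to\mathbf 0$. The multipliers and subgradients are bounded, and $\partial u$ has a closed graph. Passing to the limit in (9) shows that $\bar{\mathbf x}$ is a KKT point, with some $\bar{\boldsymbol\lambda},\bar{\boldsymbol\nu},\bar{\mathbf v}$.

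Return to the original subsequence. By convexity, $\langle\nabla g_j(\mathbf x_t),\boldsymbol\delta_t\rangle\le-g_j(\mathbf x_t)$, and likewise for $h_i$. Also, $u(\hat{\mathbf x}_t)\ge u(\bar{\mathbf x})+\langle\bar{\mathbf v},\hat{\mathbf x}_t-\bar{\mathbf x}\rangle$. The optimality condition (17) in Appendix E then gives

$$
\mu\|\boldsymbol\delta_t\|^2\le-\langle\mathbf z_{t+1}+\bar{\mathbf v},\boldsymbol\delta_t\rangle+o(1)\le-\bar{\boldsymbol\lambda}^{\mathsf T}\mathbf g(\mathbf x_t)-\bar{\boldsymbol\nu}^{\mathsf T}\mathbf h(\mathbf x_t)+o(1)=o(1).
$$

By compactness, $\boldsymbol\delta_t\to\mathbf 0$ along the whole sequence, and (9) gives $\mathcal R(\hat{\mathbf x}_t)\to0$. Convergence in mean follows because $\boldsymbol\delta_t$ is bounded and $\mathbb E\|\boldsymbol\varepsilon_t\|^2\le C\eta_{t-1}$. ∎

Theorems 1 and 2 together give the threshold.

**Corollary 1.** A regular schedule makes all limit points almost surely KKT, for every member of $\mathcal C$, if and only if $\sum_t\eta_t^3<\infty$.

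We call such a schedule *convergent*. To find its cost, we need a lower bound that holds inside a fixed ball.

**Lemma 6.** For every regular schedule and all large $T$, there is a noiseless member of $\mathcal C$ with $\min_{t\le T}\mathcal R(\hat{\mathbf x}_t)^2\ge\big(C\sum_{t\le T}\eta_t\big)^{-1}$.

This is the familiar worst-case rate of gradient descent. The proof is in Appendix F.

**Corollary 2.** The non-adaptive rule in (2) has SFO complexity $\mathcal O(\epsilon^{-3/2})$ on $\mathcal C$. A convergent regular schedule with SFO complexity $\mathcal O(\epsilon^{-3/2}\log^p(1/\epsilon))$ exists if and only if $p>1/2$.

*Proof:* Suppose that $\eta_t=\mathcal O(t^{-1/3})$. Sum (10) over $T/2\le t\le T$, and use (9) and the bound on $\mathbb E\Phi_t$. Some $\hat{\mathbf x}_t$ is then $\epsilon$-KKT with $\epsilon=C/(T\eta_T)$. This proves the first claim. For $p>1/2$, it also gives the stated complexity for a regular schedule of order $(t\log^{2p}t)^{-1/3}$, which is convergent.

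Conversely, suppose that the complexity is $\mathcal O(\epsilon^{-3/2}\sqrt{\log(1/\epsilon)})$. Lemma 6 gives $\frac1T\sum_{t\le T}\eta_t\ge(CT\log T)^{-1/3}$ for large $T$. Hardy's inequality,

$$
\textstyle\sum_T\big(\frac1T\sum_{t\le T}\eta_t\big)^3\le\frac{27}8\sum_t\eta_t^3,
$$

then forces $\sum_t\eta_t^3=\infty$. ∎

Bounded function values were already used to remove the logarithm in [15]. Corollary 2 shows that, for regular schedules, a logarithmic factor returns once convergence is required.

## V. Conclusion

The best-iterate guarantee of CoSTA does not extend to its sequence of iterates, even for a linear loss on a compact set. Among regular schedules, cube-summability is the exact condition for convergence, and a logarithmic reduction of the steps restores it. The examples depend on the step-size rule and use only the Lipschitz-gradient smoothness assumed in [1]. We make no non-convergence claim for smoother or semialgebraic data. Failure of convergence in probability is proved only for problem (a) with deterministic steps.

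## Appendix A: Proof of Lemma 1

Constants here depend only on $(a_t)$ and $K$. Since $ta_t^2\to\infty$, we can choose $t_1\ge2$ so that $b_1\le1$, $t^{q_2}a_t$ is non-decreasing for $t\ge t_1$, and $t_{k+1}\le2t_k$ for all $k$. Then $b_k/2\le a_t\le b_k$ on $[t_k,t_{k+1}]$. Window $k$ contributes $\asymp b_k$ to $\sum_ta_t^3$, so $\sum_kb_k=\infty$. Also, $t_k\ge k$ gives $b_k=\mathcal O(k^{-q_1})$.

With $y_k=t_kb_k^2$, we have $t_{k+1}/t_k-1\asymp1/y_k$ and

$$
y_{k+1}\ge y_k(t_{k+1}/t_k)^{1-2q_2}\ge y_k+1/C.
$$

Hence $b_k/b_{k+1}\le(t_{k+1}/t_k)^{q_2}\le1+C/k$.

*Size of the error.* In window $k$, the product $\Pi_t=\prod_{i=t_k}^t(1-\beta_i)$ is predictable and lies in $[1/C,1]$. It shrinks by a factor of at least $e^3>16$ over each block. We have

$$
\mathbf e_t=\Pi_t\Big(\mathbf e_{t_k-1}+\sum_{i=t_k}^t\beta_i\boldsymbol\xi_i/\Pi_i\Big). \tag{11}
$$

Let $X_k=\|\mathbf e_{t_k-1}\|/b_k$, and let $b_kY_k$ be the largest norm of the sum in (11) over the window. This martingale has at most $C/b_k^2$ increments, each of size at most $Cb_k^2$. The maximal Azuma inequality gives $\mathbb E[e^{Y_k}\mid\text{past}]\le C$. Moreover,

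$$
\|\mathbf e_t\|\le b_k(X_k+Y_k),\qquad X_{k+1}\le(X_k+Y_k)/2 .
$$

Except with probability $Ck^{-2}$, Markov's inequality gives $\max_{l\le k}Y_l\le3\log k$ and $\sum_{l\le k}Y_l\le Ck$. For large $k$, the first bound implies $\|\mathbf e_t\|\le b_k^{3/4}$ in window $k$. The second implies $\sum_{l\le k}X_l\le Ck$, so at least $2k/3$ of the first $k$ windows have $X_l\le C$.

*Probability of a stroke.* Condition on a past with $X_k\le C$, and suppose that $Db_k\le1$. Define a law $\mathbb Q$ under which the signs in the window are independent and $\boldsymbol\xi_t$ has mean $-Db_k\mathbf u_l$ in blocks $2l-1$ and $2l$.

The contribution of these means to (11) always has norm at most $Db_k$. Throughout block $2l$, it is therefore within $2Db_k/16$ of $-Db_k\mathbf u_l$. With $\mathbb Q$-probability at least $1/2$, the remaining terms have norm at most $Cb_k$ throughout the window, with $C$ independent of $D$. For $D\ge8C$, this gives $\mathbb Q(\text{stroke})\ge1/2$.

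Since $\mathbb E[(d\mathbb Q/d\mathbb P)^2]\le\exp\big(D^2b_k^2(t_{k+1}-t_k)\big)\le e^{CD^2}$, the Cauchy-Schwarz inequality yields

$$
\mathbb P(\text{stroke}\mid\text{past})\ge p_1:=e^{-CD^2}/4 .
$$

For large $k$, outside the exceptional event above, these conditional probabilities sum to at least $p_1k/2$ over the first $k$ windows. By Azuma's inequality, there are at least $p_1k/4$ strokes, except with a further probability exponentially small in $k$. A union bound over $k\ge k_0$ finishes the proof. ∎

## Appendix B: Proof of Lemma 2

We use Whitney's extension theorem in the following form [16], [17]. Suppose that numbers $\phi(\mathbf x)$ and vectors $\mathbf D(\mathbf x)$ on a subset of $\mathbb R^n$ satisfy

$$
\begin{gathered}
|\phi(\mathbf x)-\phi(\mathbf y)-\langle\mathbf D(\mathbf y),\mathbf x-\mathbf y\rangle|\le A\|\mathbf x-\mathbf y\|^2,\\
\|\mathbf D(\mathbf x)-\mathbf D(\mathbf y)\|\le A\|\mathbf x-\mathbf y\|.
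\end{gathered}\tag{12}
$$

Then they are the values and gradients of a $CA$-smooth function on $\mathbb R^n$, where $C$ is absolute and independent of $n$.

Define $\mathbf Z=(Z_0,Z_1):\mathbb R\to\mathbb C^2=\mathbb R^4$ by

$$
Z_l(s)=\sum_{j\ge0,\ j\equiv l\ (\mathrm{mod}\ 2)}4^{-j}\big(e^{2\pi\mathrm i16^js}-1\big).
$$

Let $d=\mathrm{dist}(s-s',\mathbb Z)>0$. Summing $4^{-j}\min\{2,2\pi16^jd\}$ gives $\|\mathbf Z(s)-\mathbf Z(s')\|\le C\sqrt d$.

For the reverse bound, choose $j\ge0$ with $x:=2\pi16^jd\in(3\pi/32,3\pi/2]$. Separating term $j$ from the other terms of the same parity gives

$$
\|\mathbf Z(s)-\mathbf Z(s')\|\ge4^{-j}\Big(2\sin\frac x2-\frac{x+2}{15}\Big)\ge\frac{4^{-j}}{10}\ge\frac{\sqrt d}C .
$$

The middle inequality follows from concavity and the values at the two endpoints. Thus $\boldsymbol\Gamma(s)=(s,\mathbf Z(s))$ has the required metric property.

For $s\in[-1,2]$, prescribe the value $S(s)$ at both $\boldsymbol\Gamma(s)$ and $(s,\mathbf 0)$, with gradients $\mathbf 0$ and $(S'(s),\mathbf 0)$, respectively. Condition (12) holds on the curve by the metric property, and on the segment by the smoothness of $S$.

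For a mixed pair $\boldsymbol\Gamma(s)$, $(s',\mathbf 0)$, the squared distance is $\asymp\mathrm{dist}(s,\mathbb Z)+(s-s')^2$. Between $s$ and $s'$, we have $S'\le6\,\mathrm{dist}(s,\mathbb Z)+6|s-s'|$. These two estimates imply (12), and the extension is $W$. ∎

## Appendix C: Proof of Lemma 3

The function $\log V'$ is $1$-Lipschitz, and $\psi'=(\log V')'\circ\tau$ almost everywhere. Also, $V'(\tau)\to0$ as $\tau\to\infty$. This proves the claims about $\psi$.

Since $V(\tau_t+2\gamma_t)-V(\tau_t)\ge2e^{-1/4}\gamma_tV'(\tau_t)$, the reading $\tau_{t+1}$ exists and is at most $\tau_t+2\gamma_t$. For some intermediate point $x$,

$$
\tau_{t+1}-\tau_t=\gamma_t(1+\iota_t)V'(\tau_t)/V'(x)\ge\gamma_t/2 .
$$

It follows that

$$
|\tau_{t+1}-\tau_t-\gamma_t|\le C\gamma_t|\iota_t|+C\gamma_t\int_{\tau_t}^{\tau_{t+1}}|(\log V')'(x)|\,dx .
$$

The first terms sum to at most $C\sum_j2^{-j}$. In the second terms, $\gamma_t\le C(1+x)^{-q_1}$ because $\tau_{t+1}\le t$.

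Outside the sets $\{x:|x-T_j|\le2\log(2+x)\}$, the integrand equals $2/(2+x)$. The $j$-th such set has length $\mathcal O(\log T_j)$, and $1+x\asymp T_j$ on it. The total error is therefore at most

$$
C+C\int_0^\infty(1+x)^{-1-q_1}dx+C\sum_jT_j^{-q_1}\log T_j,
$$

which is uniformly bounded because $T_j\ge2^j$. ∎

## Appendix D: Proof of Lemma 4

Here $C$ and the constants in $\mathcal O(\cdot)$ are absolute, while $C'$ may depend on $(a_t)$, $K$, and $\omega$. We choose absolute constants in this order: large $N\ge32$ and $M\ge2$, then small $\gamma_0$, $\ell_0$, and $\alpha_0$. We then fix a large $D$, depending on $(a_t)$ and $K$, and work on the event of Lemma 1. The rest of the argument is deterministic.

Write $\mathbf x=(\mathbf p,\mathbf q,v)\in\mathbb R^2\times\mathbb R^5\times\mathbb R$. Start from $(\bar{\mathbf p},\mathbf 0,0)$, where $\bar{\mathbf p}=(1,0)$. Let $r_j=\ell_j^3$. Let $H_r$ be the Huber function, equal to $x^2/2$ for $|x|\le r$ and to $r|x|-r^2/2$ otherwise.

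### 1) Stages and clock

Below we define $C$-smooth functions $A_j(\mathbf p,\mathbf q)$ with $|A_j|+\|\nabla A_j\|\le Cr_j$ on a large ball of absolute radius. Set

$$
\varphi=W(\mathbf q)-\int_0^v\psi+A_1+\sum_{j\ge1}S\big(\tau(v)-T_j\big)(A_{j+1}-A_j).
$$

For $v<0$, take $\psi=\psi(0)$ and omit the sum. For $v\ge v^\star$, take $\psi=0$ and omit all the $A_j$.

We call $\tau\in[T_j,T_j+1]$ *switch $j$*. The period just before it, when only $A_j$ is present, is *stage $j$*. During switch $j$, we have $\psi\ge\ell_j/e$. The first two $v$-derivatives of $S(\tau(v)-T_j)$ are therefore $\mathcal O(\ell_j^{-1})$ and $\mathcal O(\ell_j^{-2})$. Hence $\varphi$ is $C$-smooth on the ball. The stage terms and their gradients tend to zero as $v\uparrow v^\star$, so

$$
\nabla\varphi(\mathbf p,\mathbf q,v^\star)=(\mathbf 0,\nabla W(\mathbf q),0). \tag{13}
$$

Finally, multiply $\varphi$ by a fixed cutoff to obtain compact support. The induction below keeps $\|\mathbf p\|\le4$, $\|\mathbf q\|\le\max\|\boldsymbol\Gamma\|+1$, and $0\le v\le1$. We take the cutoff to be $1$ on a neighborhood of this region.

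The $v$-update has the form required by Lemma 3, with $|\iota_t|\le Cr_j/\ell_j^2=C\ell_j$. In particular, each switch takes elapsed time at most $3$.

Let $E_k=\sum_{l\le k}1/b_l$. Lemma 3 gives $E_k/C_1\le\tau_{t_k}\le C_1E_k$ for some $C_1$ depending only on $(a_t)$ and $K$. Also, $E_{lk}\ge lE_k$ for integers $l\ge1$. Put

$$
Q_1=\lceil C_1(C_1+1)\rceil,\qquad Q=\lceil(Q_1+1)/p_0\rceil .
$$

### 2) The functions $A_j$

For odd $j$, let

$$
A_j=MH_{r_j}(\|\mathbf p-\bar{\mathbf p}\|)+MH_{r_j}(\|\mathbf q\|).
$$

For each even $j$ in turn, choose an integer $k\ge k_0$. We take it sufficiently large in terms of $r_{j+1}$ and all earlier choices. Define

$$
d_i=b_{Q(k+i)}\quad(0\le i\le i_1),\qquad\varsigma_0=0,\qquad\varsigma_{i+1}=\varsigma_i+d_i,
$$

where $i_1$ is the first index with $\varsigma_{i_1}\ge1$. It exists because $(b_l)$ is non-increasing with infinite sum. Set

$$
T_{j-1}=C_1E_k,\qquad T_j=\max\{2T_{j-1},\ C_1E_{Q(k+i_1)+1}\}.
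$$

Extend the sequences by $d_i=d_0$ for $i<0$ and $d_i=\min\{d_0,2^{(i-i_1)/N}d_{i_1}\}$ for $i>i_1$. Let $i_2>i_1$ be the first index with $d_{i_2}=d_0$. By Lemma 1, for large $k$ all ratios $d_{i+1}/d_i$ lie in $[2^{-1/N},2^{1/N}]$. Also, $\varsigma_{i_2+1}\le1+\mathcal O(d_0)$. For $0\le i\le i_1$ and $t\ge t_{k+i}$,

$$
\alpha_t\|\mathbf e_t\|\le b_{k+i}^{3/4}\le C'd_i^{3/4}\le\sqrt{d_i}/10 . \tag{14}
$$

Let $\vartheta=2\pi/N$. Interpolate the values $\mathbf m(i\vartheta)=\boldsymbol\Gamma(\varsigma_i)$ and $R(i\vartheta)=\sqrt{d_i}$, using the weight $S(\theta/\vartheta-i)$ on $[i\vartheta,(i+1)\vartheta]$. The first two derivatives of $\mathbf m$ and $R$ are $\mathcal O(R)$. Define the pawls

$$
P=P_{i_2}-\sum_{i=-1}^{i_1}P_i,\qquad P_i(\theta)=d_i\arctan\Big(\frac{\theta-i\vartheta}{\sqrt{d_i}}\Big)\,\zeta\Big(\frac{4(\theta-i\vartheta)}\vartheta\Big).
$$

Then $P=\mathcal O(R^2)$, $P'=\mathcal O(R)$, and $P''=\mathcal O(1)$. For $\theta\le i_1\vartheta$, we also have the one-sided bound $P'\le CR^2$.

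Let $\zeta_0(\theta)=S(\theta/\vartheta+2)\,S(i_2+1-\theta/\vartheta)$ and $\mathbf n=\mathbf q-\mathbf m(\theta)$. Set

$$
A_j=\zeta\big(4(\|\mathbf p\|-1)\big)\Big[MH_{r_j}(\|\mathbf p\|-1)+\sum_{\theta\in\arg\mathbf p}\zeta_0(\theta)\,\zeta\Big(\frac{\|\mathbf n\|}{R(\theta)}\Big)\Big(\frac M2\|\mathbf n\|^2+P(\theta)\Big)\Big].
$$

The sum runs over all real polar angles of $\mathbf p$ at which $\zeta_0\neq0$.

The summands have disjoint supports. Indeed, a summand with $\theta\in[i\vartheta,(i+1)\vartheta]$ is supported within $C\sqrt{d_i}$ of $\boldsymbol\Gamma(\varsigma_i)$, with $C$ independent of $N$. Two different angles have indices with $|i-i'|\ge N$, so $|\varsigma_i-\varsigma_{i'}|\ge\frac N2\max\{d_i,d_{i'}\}$. Lemma 2 separates the supports once $N$ is large.

Each summand has value $\mathcal O(R^2)$, gradient $\mathcal O(R)$, and second derivatives $\mathcal O(1)$ almost everywhere. Since $R\le\sqrt{d_0}\le r_j$, the required bounds on $A_j$ hold.

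### 3) The crank carries $\mathbf q$

We prove by induction on even $j$ that, when switch $j-1$ begins,

$$
\|\mathbf p-\bar{\mathbf p}\|\le r_{j-1},\qquad\|\mathbf q\|\le\sqrt{d_0}/4 . \tag{15}
$$

This holds for $j=2$. In stage 1, $\mathbf q$ stays at $\mathbf 0$, and $\sqrt2\alpha_0\le r_1$ keeps $\mathbf p$ within $r_1$ of $\bar{\mathbf p}$.

Assume (15). Switch $j-1$ acts only between times $t_k$ and $t_{Q_1k}$. During it, $\mathbf p$ moves by $\mathcal O(r_j)$. In stage $j$, the forces on $\mathbf p$ other than the radial Huber term are $\mathcal O(\sqrt{d_0})\le r_j$. Hence

$$
\big|\|\mathbf p_{t+1}\|-1\big|\le\max\big\{\big|\|\mathbf p_t\|-1\big|,\ r_j\big\},
$$

and $\|\mathbf p_t\|$ remains in $[3/4,5/4]$.

Let $\theta_t$ be the lifted polar angle of $\mathbf p_t$, starting near zero. Write $\mathbf p_{t+1}=\mathbf p_t+\gamma_t\mathbf f_t$, and let $f_t^\perp$ be the tangential component of $\mathbf f_t$. Since $\|\mathbf f_t\|=\mathcal O(r_j)$, we have

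$$
\theta_{t+1}-\theta_t=\gamma_t'f_t^\perp\quad\text{for some }\gamma_t'\in[\gamma_t/2,2\gamma_t],
$$

and $|\theta_{t+1}-\theta_t|\le\gamma_t$.

We claim that $\|\mathbf n_t\|\le R(\theta_t)$ during switch $j-1$ and stage $j$, as long as $\theta_t\in[-\vartheta,i_2\vartheta]$. During the switch, $\theta_t=\mathcal O(r_j)$, so $\|\mathbf m(\theta_t)\|\le R(\theta_t)/2$. The claim therefore holds initially, by (15).

While the claim holds, the cutoffs equal $1$. The $\mathbf q$-gradient of the stage terms is $M\mathbf n_t$, plus a term of norm at most $MR(\theta_t)/2$ during the switch. Moreover, $\|\nabla W(\mathbf q_t)\|\le CR(\theta_t)$, because $\nabla W$ vanishes on $\boldsymbol\Gamma$. Thus

$$
\|\mathbf n_{t+1}\|\le\big(1-\tfrac M2\gamma_t+C\gamma_t\big)R(\theta_t),\qquad R(\theta_{t+1})\ge(1-C\gamma_t)R(\theta_t),
$$

with $C$ independent of $M$. A large $M$ proves the claim. In stage $j$, it follows that

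$$
f_t^\perp=-\alpha_t\big\langle\mathbf e_t,(-\sin\theta_t,\cos\theta_t)\big\rangle-\frac{P'(\theta_t)}{\|\mathbf p_t\|}+\mathcal O\big(R(\theta_t)^2\big). \tag{16}
$$

### 4) The noise turns the crank

Let $-1\le i\le i_1$, and suppose that $\alpha_t\|\mathbf e_t\|\le\sqrt{d_i}/10$. Then $\theta_t\ge i\vartheta$ implies $\theta_{t+1}\ge i\vartheta$, as the following cases show.

- On $[i\vartheta,i\vartheta+\sqrt{d_i}]$, we have $-P'\ge\sqrt{d_i}/2$, so (16) is positive.
- On the rest of $[i\vartheta,(i+1)\vartheta]$, the step has size at most $C\gamma_0\sqrt{d_i}\le\sqrt{d_i}$.
- Further right, the step has size at most $\gamma_0\le\vartheta$.

The reversed pawl at $i_2\vartheta$ acts symmetrically. Since $d_{-1}=d_{i_2}=d_0$, inequality (14) keeps $\theta_t$ in $[-\vartheta,i_2\vartheta]$ throughout stage $j$.

Number the strokes after window $Q_1k$ by $i=0,1,\dots$. By Lemma 1 and the choice of $Q$, stroke $i$ occurs in a window $l$ with

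$$
k+i\le l\le Q(k+i).
$$

For $i\le i_1$, this window lies in stage $j$ and has $b_l\ge d_i$.

Suppose that $\theta_t\ge(i-1)\vartheta$ when stroke $i$ begins. One of the eight directions is within angle $\pi/8+\vartheta$ of every tangent on $[(i-1)\vartheta,i\vartheta]$. During the corresponding block, while $\theta_t$ is in this interval, (16) gives

$$
f_t^\perp\ge\frac{Db_l}{2K}-Cd_i\ge b_l,
$$

by the choice of $D$. The numbers $\gamma_t'$ sum to at least $3/b_l$ over the block, so $\theta_t$ reaches $i\vartheta$. By (14), it does not fall below $i\vartheta$ again in this stage.

By induction on $i$, stage $j$ ends with $\theta_t\in[i_1\vartheta,i_2\vartheta]$. At that time, $\|\mathbf q_t-(1,\mathbf 0)\|\le C\sqrt{d_0}$.

### 5) The fall

Put $r=r_{j+1}$ and $\mathbf q=(s,\mathbf y)$. For large $k$, we have $\gamma_t\le r$ and $\alpha_t\|\mathbf e_t\|\le r$ from now on. During switch $j$ and stage $j+1$, the Huber term only shrinks $\mathbf y$. Lemma 2 therefore gives

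$$
\|\mathbf y_{t+1}\|\le(1+C\gamma_t)\|\mathbf y_t\|+C\gamma_t\sqrt{d_0}
$$

while $s_t\in[-1,2]$. Choose $k$ so large that this keeps $\|\mathbf y_t\|\le r^2$ for an elapsed time $C/r$.

During the switch, $|s_{t+1}-s_t|\le\gamma_t(6|1-s_t|+Cr)$. It therefore ends with $s_t=1+\mathcal O(r)$. From then until $\|\mathbf q_t\|\le r$, we have $s_t>r/2$ and

$$
s_{t+1}=s_t-\gamma_t\big(S'(s_t)+Mr\big)\big(1+\mathcal O(r)\big).
$$

Define

$$
\mathcal T_j(s)=\int_s^1\frac{dx}{S'(x)+Mr}.
$$

Then $\mathcal T_j(s_t)=\mathcal O(1)$ at the end of the switch, and each later step increases it by $\gamma_t(1+\mathcal O(r))$. Since $\mathcal T_j(0)\le1/(Mr)$, the fall ends within elapsed time $C/r$. By Lemma 3, throughout the fall,

$$
|\mathcal T_j(s_t)-(\Lambda_t-T_j)|\le C'.
$$

Afterwards, $\|\mathbf q_{t+1}\|\le(1-M\gamma_t/2)\|\mathbf q_t\|$ for the rest of the stage. The point $\mathbf p_t$ also comes within $r$ of $\bar{\mathbf p}$ in elapsed time $C/r$, and stays there.

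If $k'$ is the integer chosen for stage $j+2$, its first increment satisfies $b_{Qk'}\ge b_{k'}/C'\ge1/(C'T_{j+1})$. In contrast, our bound on $\|\mathbf q\|$ at the start of switch $j+1$ is exponentially small in $T_{j+1}$. Hence (15) holds for $j+2$ when $k'$ is large. This completes the induction and proves part 1.

During the falls, $\mathbf y_t\to\mathbf 0$ and $v_t\to v^\star$, while $s_t$ passes from $1+o(1)$ to $o(1)$ in vanishing steps. Compactness and (13) give part 2.

For part 3, let $\Lambda^{(j)}=T_j+\mathcal T_j(1/2)$ for even $j$. We have

$$
|\mathcal T_j(s)-\mathcal T_j(\tfrac12)|\ge\frac16\log\frac{3+Mr}{6(\min\{s,1-s\})_++Mr}.
$$

At both ends of the fall, the right side tends to infinity with $j$. So for all $j$ beyond a deterministic index, the first $t$ with $\Lambda_t\ge\Lambda^{(j)}$ lies within the fall. At that time the left side is at most $C'$, which keeps $s_t$ in a fixed compact subset of $(0,1)$. Consequently,

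$$
\|\nabla\varphi(\mathbf x_t)\|\ge S'(s_t)-\mathcal O(r)\ge\epsilon_1,\qquad\alpha_t\|\mathbf e_t\|\le r\le\epsilon_1/2 .
$$

Discarding the earlier indices finishes the proof. ∎

## Appendix E: Proof of Lemma 5

Test the subproblem's optimality condition at $\mathbf x_t$. Strong convexity gives

$$
\langle\mathbf z_{t+1},\boldsymbol\delta_t\rangle+u(\hat{\mathbf x}_t)-u(\mathbf x_t)\le-\mu\|\boldsymbol\delta_t\|^2. \tag{17}
$$

Once $L\eta_t/2\le\mu-3/4$, smoothness of $U$, convexity of $u$, and Young's inequality yield

$$
F(\mathbf x_{t+1})-F(\mathbf x_t)\le\tfrac{\eta_t}2\|\boldsymbol\varepsilon_t\|^2-\tfrac{\eta_t}4\|\boldsymbol\delta_t\|^2. \tag{18}
$$

The vector $\boldsymbol\varepsilon_{t+1}-(1-\beta_{t+1})\boldsymbol\varepsilon_t$ has conditional mean zero. Its conditional second moment is at most $2\beta_{t+1}^2\sigma^2+2L^2\eta_t^2\|\boldsymbol\delta_t\|^2$. The conditional increment of $\Phi_t$ is therefore at most

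$$
\Big((8L^2-c)\eta_t+\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\frac{\|\boldsymbol\varepsilon_t\|^2}{16L^2}-\frac{\eta_t}8\|\boldsymbol\delta_t\|^2+\frac{c^2\sigma^2}{8L^2}\eta_t^3 .
$$

For large $t$, regularity gives $1/\eta_t-1/\eta_{t-1}\le1/(t\eta_t)=o(\eta_t)$. This proves (10).

Since $\|\boldsymbol\varepsilon_t\|^2\ge16L^2\eta_t(\Phi_t-B)$, we also obtain

$$
\mathbb E\Phi_{t+1}-B\le(1-\eta_t^2/C)(\mathbb E\Phi_t-B)+C\eta_t^3 .
$$

The finitely many initial terms are bounded because $\|\mathbf z_{t+1}\|\le2Gt$. Hence $\mathbb E\Phi_t$ is bounded. ∎

## Appendix F: Proof of Lemma 6

Let $\gamma_t=\eta_t/\mu$, and let $A$ be a large constant. In a sufficiently high dimension, let $\mathbf d(\cdot)$ be the piecewise linear curve that visits successive standard basis vectors at times $0,A,2A,\dots$. Put $a^{-2}=(2A+1/\mu)\Lambda_T$. For $t\le T$, prescribe

$$
\mathbf x_t=a\sum_{i<t}\gamma_i\mathbf d(\Lambda_i),\qquad\nabla U(\mathbf x_t)=-a\,\mathbf d(\Lambda_t),\qquad U(\mathbf x_t)=-a^2\sum_{i<t}\gamma_i\|\mathbf d(\Lambda_i)\|^2 .
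$$

The entries of $\mathbf x_t$ are non-negative, are at most $a(2A+1/\mu)$, and sum to at most $a\Lambda_T$. Hence $\|\mathbf x_t\|\le1$.

For $t<t'$, put $\Delta=\Lambda_{t'}-\Lambda_t$. The entries of $\mathbf x_{t'}-\mathbf x_t$ sum to $a\Delta$, and at most $\Delta/A+3$ of them are non-zero. Thus

$$
\|\mathbf x_{t'}-\mathbf x_t\|^2\ge a^2\Delta\min\{\Delta,A\}/4 .
$$

The gradients differ by at most $\sqrt2a\min\{\Delta/A,1\}$, and the Taylor remainders are at most $\sqrt2a^2\Delta\min\{\Delta/A,1\}$. So (12) holds with constant $6/A$.

Extend $U$, multiply it by $\zeta(\|\mathbf x\|/2)$, and impose the constraint (6). Take $f=U$, $u=0$, and the surrogate (3). For large $A$ and then large $T$, this problem belongs to $\mathcal C$, and its iterates are the prescribed $\mathbf x_t$. Moreover,

$$
\|\nabla U(\hat{\mathbf x}_t)\|\ge\Big(1-\frac C{A\mu}\Big)\frac a{\sqrt2}\ge\frac a2 .
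$$

By (7), $\mathcal R(\hat{\mathbf x}_t)\ge a/C$ for all $t\le T$. ∎
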